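# Optimal estimation of seasonal long-memory parameters from adaptively chosen filter coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter estimators of the singularity location $s_0$ and the long-memory parameter $\alpha$ of a Gegenbauer-type Gaussian process use finitely many filter coefficients. We find the best accuracy attainable from $n$ coefficients whose scales and positions are chosen in $r$ rounds. For the Shannon wavelets and the Meyer wavelets of finite smoothness, the minimax error for $s_0$ is $(\Theta(r/n))^{r/(1-2\alpha)}$, uniformly in $1\le r\le n$. With fully sequential choice, $s_0$ is estimated with error $e^{-\Theta(n)}$ and $\alpha$ at the rate $n^{-3/2}$. No other filters do better. For the Mexican hat and Haar wavelets, the minimax error for $s_0$ remains of order $n^{-1/(1-2\alpha)}$ however many rounds are used.

**Keywords:** seasonal/cyclic long memory, filter transform, wavelet, sequential design, minimax rate.

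## 1. Introduction

Persistent cycles of unknown period are commonly modelled by a spectral density with a pole at a non-zero frequency,
$$f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}}.$$
The location $s_0$ gives the frequency of the cycle, and $\alpha$ measures its persistence.

Most estimation theory for such models concerns $n$ consecutive observations. In a parametric setting, the paper [9] obtained the rate $n^{-1}$ for the location and $n^{-1/2}$ for the other parameters. Semiparametric estimators of the location with somewhat slower rates were given in [10] and [11].

Alomari, Ayache, Fradon and Olenko [2] proposed to work instead with the filter coefficients
$$d_x(a,b)=\frac1{\sqrt a}\int_{\mathbb R}\psi\Big(\frac{t-b}a\Big)X(t)\,dt.$$
They constructed strongly consistent estimators from a deterministic array of large scales $a$ and positions $b$. The article [3] proved asymptotic normality. In terms of the total number $n$ of coefficients used, its rate is slower than $n^{-1/4}$. Discretely sampled processes were treated in [4]. In these results the filter affects only the constants. The examples in [2] are the Shannon and Meyer wavelets, and its simulations use the Mexican hat.

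In this framework the statistician chooses the scales and the positions. It is therefore natural to ask how much can be learned from $n$ well-chosen coefficients, and whether the answer depends on $\psi$. To our knowledge these questions have not been studied. We allow the coefficients to be chosen in $r$ rounds, each depending on the results of the earlier ones, and obtain the following minimax errors.

| Filter | Rounds | Error for $s_0$ | Error for $\alpha$ |
|---|---|---|---|
| Shannon, Meyer | fixed $r$ | $n^{-r/(1-2\alpha)}$ | $(\sqrt n\log n)^{-1}$ if $r\ge r_0$ |
| Shannon, Meyer | $r=n$ | $e^{-\Theta(n)}$ | $n^{-3/2}$ |
| Mexican hat, Haar | any $r$ | $n^{-1/(1-2\alpha)}$ | at least $c(\sqrt n\log n)^{-1}$ |

Here the Meyer wavelets have a piecewise polynomial auxiliary function, $r_0$ is a constant, and $\alpha$ in the exponents is the smallest admissible value. The lower bounds in the first two rows hold even if a different, arbitrary filter is used for every coefficient. Only the number of coefficients is charged. As in [2], each is an exact functional of the whole trajectory, so these rates do not describe a record of length $n$.

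Gains from adaptive design are known in other problems. Noisy bisection converges exponentially [6], and an $r$-stage design locates a change-point at a rate close to $n^{-r}$ [14]. Those models provide fresh independent noise for each query, whereas here all queries concern one trajectory and can be strongly correlated. Adaptive linear measurements of a single sparse vector were studied in [12] and [15].

Our upper bounds borrow backtracking from [7], the estimation of Fourier coefficients by random sampling from [8], and the comparison of log-variances across scales from [1]. The main work is the lower bound for arbitrary adaptive filters, uniformly in $r$, and the separation between the two kinds of wavelets.

Section 2 describes the model and two classes of filters. Sections 3 and 4 construct the estimators of $s_0$ and $\alpha$. Section 5 bounds the frequency resolution of any design. The main theorem is in Section 6, and Section 7 lists open problems.

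## 2. Definitions and auxiliary results

Let $X(t)$, $t\in\mathbb R$, be a measurable real centred stationary Gaussian process with covariance $\int e^{it\lambda}f(\lambda)\,d\lambda$. Fix $1<S_1<S_2$, $0<\alpha_1<\alpha_2<1/2$, $M\ge1$ and $\beta\in(0,1]$. Put
$$B=[S_1-\tfrac12,S_2+\tfrac12],\qquad S=S_2+1,\qquad \kappa=1-2\alpha,\qquad\kappa_1=1-2\alpha_1.$$
The positive constants $c,C$ may change from line to line. They depend only on the fixed numbers above and, where one is specified, on the filter $\psi$.

**Assumption 2.1.** The spectral density $f(\lambda)=h(\lambda)|\lambda^2-s_0^2|^{-2\alpha}$ is integrable, and $(s_0,\alpha)\in[S_1,S_2]\times[\alpha_1,\alpha_2]$. The function $h$ is even, $0\le h\le M$ on $\mathbb R$, and $h\ge1/M$ on $B$.

Denote this class by $\mathcal F$. Let $\mathcal F_\beta$ be the subclass in which $|h(\lambda)-h(s_0)|\le M|\lambda-s_0|^\beta$ for $\lambda\ge0$. For $f\in\mathcal F$,
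$$f(\lambda)\le M\big||\lambda|-s_0\big|^{-2\alpha}\ \text{ on }\mathbb R,\qquad f(\lambda)\ge c|\lambda-s_0|^{-2\alpha}\ \text{ on }B.\tag{2.1}$$

**Remark 2.1.** In contrast to [2], we impose nothing on $h$ at the origin, but we bound it from below on $B$. All lower bounds will use only the family
$$f_{s,\alpha}(\lambda)=\begin{cases}|\lambda^2-s^2|^{-2\alpha},&|\lambda|\le S,\\ e^{-|\lambda|},&|\lambda|>S.\end{cases}\tag{2.2}$$
Here $0\le h\le1$, and $h=1$ on $[-S,S]$. The family lies in $\mathcal F_\beta$ and also satisfies the spectral assumption of [2].

A *filter* is a real function $\phi\in L_2(\mathbb R)$ whose Fourier transform $\widehat\phi(\lambda)=\int e^{-i\lambda t}\phi(t)\,dt$ is bounded. The variables $X(\phi)=\int\phi(t)X(t)\,dt$, defined through the spectral representation, are jointly Gaussian with
$$\mathbf EX(\phi_1)X(\phi_2)=\int\widehat\phi_1\overline{\widehat\phi_2}\,f\,d\lambda.\tag{2.3}$$
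The functions $\psi_{a,b}(t)=a^{-1/2}\psi((t-b)/a)$ are the *atoms* of a filter $\psi$, so that $d_x(a,b)=X(\psi_{a,b})$. All linear combinations below have real coefficients.

**Definition 2.1.** An *$(n,r)$-design* observes at most $n$ variables $X(\phi)$ in $r$ rounds, some of which may be empty. The filters of a round, and their number, are measurable functions of the data from earlier rounds and of a random seed independent of $X$. It is a *$\psi$-design* if all its filters are atoms of $\psi$.

Given the past, the new observations have the Gaussian conditional law determined by (2.3). This is automatic when countably many filters can occur for each seed, as in Sections 3 and 4. In general we take it as the definition of the experiment. The minimax risks are
$$R_s(\psi;n,r)=\inf\sup_{f\in\mathcal F}\mathbf E|\hat s-s_0|,\qquad R_\alpha(\psi;n,r)=\inf\sup_{f\in\mathcal F_\beta}\mathbf E|\hat\alpha-\alpha|,$$
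where the infima run over $\psi$-designs with parameters $(n,r)$ and over estimators.

**Definition 2.2.** A filter $\psi$ is *focusing* if there is $\Gamma$ such that, for every interval $J\subset B$, some linear combination $\phi_J$ of at most $\Gamma$ atoms satisfies
$$|\widehat\phi_J|\le\Gamma\ \text{ a.e.},\qquad|\widehat\phi_J|\ge1\ \text{ a.e. on }J,\qquad\int|\widehat\phi_J|^2d\lambda\le\Gamma|J|.\tag{2.4}$$

Let $x>0$ and $0\le p\le p_0<1$. Splitting the integral at $||\lambda|-x|=|J|$ gives
$$\int|\widehat\phi_J(\lambda)|^2\,\big||\lambda|-x\big|^{-p}d\lambda\le C_{p_0}|J|^{1-p}.\tag{2.5}$$
If $x\in J$, the integral is also at least $|J|^{1-p}$.

**Lemma 2.1.** *Let $\widehat\psi(\lambda)=\pm e^{ib_0\lambda}\omega(|\lambda|)$, where $\omega\ge0$ has compact support and consists of finitely many $C^\infty$ pieces with bounded derivatives. If $\omega$ or one of its derivatives has a jump in $(0,\infty)$, then $\psi$ is focusing.*

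*Proof.* Each function $\omega(a|\lambda|)$ is a multiple of the Fourier transform of the atom $\psi_{a,ab_0}$. Let $p\ge0$ be the lowest order of a derivative with a jump, and put $v(x)=\omega(e^x)$. The distribution $v^{(p+1)}$ is a bounded function plus a finite sum $\sum_ic_i\delta_{x_i}$ with $c_1\ne0$. Let $N$ be the $(p+1)$-fold convolution of $\mathbf 1_{[0,1]}$. Then, uniformly in $x$,
$$V_\eta(x):=\eta^{-p}\sum_{k=0}^{p+1}(-1)^{p+1-k}\binom{p+1}kv(x+k\eta)=\sum_ic_iN\Big(\frac{x_i-x}\eta\Big)+O(\eta)\quad\text{a.e.}$$

For a short interval $J=[u_1,u_2]$, take $\eta=2\log(u_2/u_1)\asymp|J|$ and define $a$ by $\log(au_1)=x_1-\eta$. The function $V_\eta(\log(a|\lambda|))$ is the Fourier transform of a combination of $p+2$ atoms. It is uniformly bounded, vanishes outside a fixed compact set, and is $O(\eta)$ outside a set of measure $O(\eta)$. Since $N\ge c$ on $(1/2,1)$, its modulus on $J$ is at least $c$ when $\eta$ is small. A constant multiple therefore satisfies (2.4).

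For all longer intervals, use one finite sum $\sum_i\omega(a_i|\lambda|)$ that is bounded away from zero on $B$. $\square$

**Example 2.1.** The Shannon father and mother wavelets have $\omega=\mathbf 1_{[0,\pi]}$ and $\omega=\mathbf 1_{(\pi,2\pi]}$, so they are focusing. So are the Meyer wavelets with a piecewise polynomial auxiliary function $\nu$, including the choice $\nu(x)=x$ on $[0,1]$ made in [2].

Let $\varphi$ denote the standard normal density.

**Definition 2.3.** A filter $\psi\in L_1(\mathbb R)$ is *slowly oscillating* if $\widehat\psi$ has no zeros in some interval $(0,\lambda_0)$ and there is $\Gamma$ with the following property. For every $n$ and every linear combination $\phi$ of $n$ atoms, the line splits into at most $\Gamma n$ intervals on which $\phi*\varphi$ is monotone.

**Lemma 2.2.** *The Mexican hat $\psi=-c\varphi''$ and the Haar wavelet are slowly oscillating.*

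*Proof.* The condition on $\widehat\psi$ is clear. We use a result of [13]: a non-trivial linear combination of $k$ normal densities with pairwise distinct variances has at most $2(k-1)$ real zeros.

For the Haar wavelet, $(\phi*\varphi)'$ is a combination of $3n$ normal densities. For the Mexican hat, it is a combination of $n$ third derivatives of normal densities. Replace derivatives by finite differences and perturb the variances. In both cases $(\phi*\varphi)'$ is then a pointwise limit of combinations to which the result applies with $k\le4n$. Hence it has fewer than $8n$ sign changes. $\square$

The next lemma lets us treat coefficients at random positions as independent replications, although they come from one trajectory.

**Lemma 2.3.** *Let $\phi$ be a filter with $\int_B|\widehat\phi|^2>0$. Let $Z(t)$ be a measurable version of $X(\phi(\cdot-t))$, divided by its standard deviation, and let $\int\Psi^2\varphi<\infty$. Then*
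$$\lim_{L\to\infty}\sup_{f\in\mathcal F}\operatorname{Var}\Big(\frac1L\int_0^L\Psi(Z(t))\,dt\Big)=0.$$

*Proof.* Let $\varrho$ and $\mu$ be the correlation function and spectral measure of $Z$. By (2.1), the density of $\mu$ is at most $C_\phi||\lambda|-s_0|^{-2\alpha}$. Therefore
$$\frac1{L^2}\int_0^L\!\!\int_0^L\varrho^2(t-t')\,dt\,dt'=\iint\Big|\frac1L\int_0^Le^{it(\lambda-\lambda')}dt\Big|^2\mu(d\lambda)\mu(d\lambda')\le\sup_x\mu\big([x,x+2L^{-1/2}]\big)+\frac4L,$$
which tends to zero uniformly in $f$. The Hermite expansion of $\Psi$ gives $|\operatorname{Cov}(\Psi(Z(t)),\Psi(Z(t')))|\le|\varrho(t-t')|\int\Psi^2\varphi$. It remains to apply the Cauchy–Schwarz inequality. $\square$

## 3. Location statistic

We first show that one batch of coefficients can answer a question about a narrow frequency window selected after the batch was collected. This will allow many steps of a search to be made in a single round.

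Let $\phi_J$ satisfy (2.4), and put $Y_J(t)=X(\phi_J(\cdot-t))$. One value of $Y_J$ costs at most $\Gamma$ coefficients. By (2.1) and (2.5), $\sigma_J^2:=\mathbf EY_J^2(t)\le C|J|^\kappa$.

Let $\Lambda\ge2$ be a constant chosen below. For $\eta\le|J|$, put $\eta'=\eta/\Lambda$ and $m=\lceil\Lambda(|J|/\eta)^{\kappa_1}\rceil$. Take independent random variables $\tau,\zeta_1,\dots,\zeta_m$, where $\tau$ is uniform on $[0,L]$ and each $\zeta_i$ has the characteristic function $\chi(x)=(1-|x|)_+$. A *$(J,\eta)$-sample* consists of
$$Y_J(\tau),\qquad Y_J(\tau+\zeta_i/\eta),\qquad Y_J(\tau+\zeta_i/\eta'),\qquad i=1,\dots,m.$$

For any $u$ with $[u-\eta,u+\eta]\subset J$ and for $\gamma\in\{\eta,\eta'\}$, define
$$\widehat Z_\gamma=\frac2{m\sqrt\gamma}\sum_{i=1}^m\cos(u\zeta_i/\gamma)\,Y_J(\tau+\zeta_i/\gamma),\qquad U=|\widehat Z_\eta|+\frac{2A^2|Y_J(\tau)|}{\sqrt{m\eta'}},$$
where $A=100$. The test *accepts* $u$ if $|\widehat Z_{\eta'}|>HU$. It *errs* if it rejects when $|u-s_0|\le\eta'$, or accepts when $|u-s_0|>\eta$. Note that the sample does not depend on $u$.

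**Lemma 3.1.** *There are constants $H$ and $\Lambda$ such that, for every triple $(J,\eta,u)$ as above,*
$$\lim_{L\to\infty}\sup_{f\in\mathcal F}\mathbf P\big(\mathbf P(\text{the test errs}\mid X)>1/4\big)=0.$$

*Proof.* We have $\mathbf E(\widehat Z_\gamma\mid X,\tau)=Z_\gamma(\tau)$, where $Z_\gamma$ is the output of the filter with Fourier transform
$$\gamma^{-1/2}\,\widehat\phi_J(\lambda)\big[\chi((\lambda-u)/\gamma)+\chi((\lambda+u)/\gamma)\big].$$
By (2.1) and (2.4), its standard deviation satisfies
$$v_\gamma\asymp(\gamma+|u-s_0|)^{-\alpha}.\tag{3.1}$$
Put $\nu=\sigma_J/\sqrt{m\eta'}$. Since $\kappa\le\kappa_1$, the choice of $m$ gives $\nu\le C\eta^{-\alpha}$. The constants in these bounds do not depend on $\Lambda$.

Consider the event
$$\frac{|Z_\eta(\tau)|}{v_\eta},\ \frac{|Z_{\eta'}(\tau)|}{v_{\eta'}},\ \frac{|Y_J(\tau)|}{\sigma_J}\in[A^{-1},A],\qquad|\widehat Z_\gamma-Z_\gamma(\tau)|\le A\nu\quad(\gamma=\eta,\eta').\tag{3.2}$$
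By Lemma 2.3, the trajectory $X$ has the following two properties with probability tending to one uniformly in $f$.

- Each of the first three conditions in (3.2) fails with conditional probability at most $0.02$.
- For both values of $\gamma$, $\mathbf E(Y_J^2(\tau+\zeta_1/\gamma)\mid X)\le2\sigma_J^2$. Indeed, this conditional expectation is a mixture of averages of $Y_J^2$ over intervals of length $L$, so its variance is at most that of one such average.

For these trajectories $\mathbf E((\widehat Z_\gamma-Z_\gamma(\tau))^2\mid X)\le8\nu^2$. By Chebyshev's inequality, (3.2) has conditional probability greater than $3/4$.

It remains to check that the test does not err on (3.2). On this event,
$$v_\eta/A+A\nu\le U\le Av_\eta+3A^3\nu.$$
If $|u-s_0|>\eta$, then (3.1) gives $v_{\eta'}\le C_1v_\eta$, with $C_1\ge1$ independent of $\Lambda$. Hence $|\widehat Z_{\eta'}|\le AC_1v_\eta+A\nu\le HU$ for $H=C_1A^2$.

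If $|u-s_0|\le\eta'$, then $HU\le C\eta^{-\alpha}$, while $|\widehat Z_{\eta'}|\ge(c\Lambda^{\alpha_1}-C)\eta^{-\alpha}$. Thus $u$ is accepted once $\Lambda$ is large. $\square$

From now on $H$ and $\Lambda$ are fixed. A $(J,\eta)$-sample then costs at most $C(|J|/\eta)^{\kappa_1}$ coefficients.

**Proposition 3.1.** *Let $\psi$ be focusing. For $1\le r\le n$ there are a $\psi$-design with parameters $(n,r)$ and an estimator $\hat s$, taking finitely many values in $[S_1,S_2]$, such that*
$$\sup_{f\in\mathcal F}\mathbf E|\hat s-s_0|\le(Cr/n)^{r/\kappa_1}.$$
*For $r=1$ this also holds for slowly oscillating filters.*

*Proof.* **The search.** The root is $(0,S_1)$. The nodes of level $k\ge1$ are the pairs $(k,u)$ with $u\in[S_1,S_2]\cap(S_1+\Lambda^{-1}2^{-k}\mathbb Z)$. The children of $(k,u)$ are the nodes $(k+1,u')$ with $|u'-u|\le S2^{-k}$. Their number is bounded. Every descendant $(k',u')$ of $(k,u)$ satisfies $|u'-u|\le2S2^{-k}$, so
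$$[u'-2^{-k'},u'+2^{-k'}]\subset J(k,u):=B\cap[u-3S2^{-k},u+3S2^{-k}].$$

We maintain a path, which initially consists of the root. In one step we test every child $(k',u')$ of the last node, with $\eta=2^{-k'}$. If some child is accepted, we append the smallest one. Otherwise we delete the last node, unless it is the root. After $N$ steps, $\hat s$ is the second coordinate of the last node.

Call a step *faulty* if one of its decisions errs, and let $F$ be the number of faulty steps. Call $(k,u)$ *correct* if it is the root or $|u-s_0|\le2^{-k}$. A correct node of level $k$ has a child within $2^{-k-1}/\Lambda$ of $s_0$. Hence a non-faulty step either appends a correct node or deletes an incorrect one.

Incorrect nodes are appended only by faulty steps. It follows that at most $F$ steps fail to append, so the final level is at least $N-2F$. The final path has at most $F$ incorrect nodes, so it contains a correct node of level at least $N-3F$. Therefore
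$$|\hat s-s_0|\le3S\,2^{3F-N}.\tag{3.3}$$

**The rounds.** Take $N=rD$ and make $D$ steps in each round. Suppose that a round starts with the path $x_0,\dots,x_k$. At its $i$-th step, let $x_{k-d}$ be the deepest of these nodes that has not been deleted during the round. The nodes to be tested lie $l\ge1$ generations below $x_{k-d}$, and $d+l\le i$.

At the start of the round we collect $2(D-i)+1$ samples of type $(J(x_{k-d}),2^{-(k-d+l)})$ for each triple $(i,d,l)$ with $0\le d\le k$, $l\ge1$ and $d+l\le i\le D$. All samples have independent seeds. Step $i$ uses those with the appropriate $(d,l)$ and decides about each child by majority. The cost of the round is at most
$$C\sum_{i=1}^D(2(D-i)+1)\sum_{l=1}^i(i-l+1)2^{\kappa_1l}\le C_02^{\kappa_1D}.$$

**The risk.** Only finitely many triples $(J,\eta,u)$ can occur. By Lemma 3.1 we can choose $L$ so that, outside a set of trajectories of probability $2^{-N}$, all the tests have conditional error probability at most $1/4$.

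Given $X$, the samples are independent. On the remaining trajectories, the $i$-th step of a round is therefore faulty with probability at most $C(3/4)^{D-i}$, conditionally on $X$ and the earlier steps. Thus
$$\mathbf E(8^F\mid X)\le\prod_{i=1}^D\big(1+C(3/4)^{D-i}\big)^r\le C^r.$$
By (3.3), $\mathbf E|\hat s-s_0|\le C^r2^{-rD}$. The claim follows by taking the largest $D$ with $C_0r2^{\kappa_1D}\le n$. If there is no such $D\ge1$, then $n/r$ is bounded, and $\hat s=S_1$ satisfies the claim for large $C$.

When $r=1$, only $J(0,S_1)=B$ is used. For a slowly oscillating filter, a multiple of one atom of small scale serves as $\phi_B$. $\square$

## 4. Memory statistic

Once $s_0$ is known very accurately, two bands of very different widths can be centred at it. The logarithm of the ratio of their powers is then highly sensitive to $\alpha$. Put
$$\ell=\ell(n,r)=r\log(2n/r),$$
and note that $\ell\le n$.

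**Proposition 4.1.** *Let $\psi$ be focusing. There are $r_0$ and $n_0$ such that $R_\alpha(\psi;n,r)\le C/(\sqrt n\,\ell)$ for $n\ge n_0$ and $r_0\le r\le n$.*

*Proof.* Let $C_*\ge2$ be the constant of Proposition 3.1. Apply that proposition with $n'=\lfloor n/2\rfloor$ and $r'=\min(r-1,\lfloor n'/C_*^2\rfloor)$. For $r\ge2$ and large $n$,
$$\mathbf E|\hat s-s_0|\le(r'/n')^{r'/2}\le\epsilon^4,\qquad\epsilon:=e^{-c_0\ell},$$
where $c_0>0$ is a constant. Hence $|\hat s-s_0|\le\epsilon^3$ with probability at least $1-\epsilon$.

Let $J_i=[\hat s-\epsilon^i,\hat s+\epsilon^i]$ for $i=1,2$, and let $m=\lfloor n/(4\Gamma)\rfloor$. In one more round compute
$$\hat\sigma_i^2=\frac1m\sum_{k=1}^mY_{J_i}^2(\tau_k),$$
where the $\tau_k$ are independent and uniform on $[0,L]$. Introduce the known functions
$$G_i(x)=\int|\widehat\phi_{J_i}(\lambda)|^2\,\big||\lambda|-\hat s\big|^{-2x}d\lambda,\qquad\Phi=\log(G_2/G_1).$$
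Let $\hat\alpha$ minimise $|\Phi(x)-\log(\hat\sigma_2^2/\hat\sigma_1^2)|$ over $x\in[\alpha_1,\alpha_2]$.

**Sensitivity.** By (2.5) and the matching lower bound, $\log G_i(x)=(1-2x)\,i\log\epsilon+O(1)$ on a fixed neighbourhood of $[\alpha_1,\alpha_2]$. Since $\log G_i$ is convex, its derivative on $[\alpha_1,\alpha_2]$ is $2i\log(1/\epsilon)+O(1)$. Thus $\Phi'\ge c_0\ell$ for large $n$, and
$$|\hat\alpha-\alpha|\le(c_0\ell)^{-1}\big|\log(\hat\sigma_2^2/\hat\sigma_1^2)-\Phi(\alpha)\big|.\tag{4.1}$$

**Bias.** Write $f(\lambda)=h^*(\lambda)||\lambda|-s_0|^{-2\alpha}$ and put $\beta'=\min(\beta,\alpha_1,1-2\alpha_2)$. Then $h^*(s_0)\ge c$ and $|h^*(\lambda)-h^*(s_0)|\le C||\lambda|-s_0|^{\beta'}$.

By (2.5), replacing $h^*$ with $h^*(s_0)$ changes $\sigma_{J_i}^2$ by at most $C|J_i|^{\kappa+\beta'}$. Moving the pole from $s_0$ to $\hat s$ then changes it by at most
$$C\int_{\mathbb R}\big||x-s_0|^{-2\alpha}-|x-\hat s|^{-2\alpha}\big|\,dx\le C|\hat s-s_0|^\kappa.$$
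On the event $|\hat s-s_0|\le\epsilon^3$, it follows that $\sigma_{J_i}^2=h^*(s_0)G_i(\alpha)(1+O(\epsilon^{\beta'}))$. Hence
$$\log(\sigma_{J_2}^2/\sigma_{J_1}^2)=\Phi(\alpha)+O(\epsilon^{\beta'}).\tag{4.2}$$

**Fluctuations.** There are finitely many possible intervals $J_i$. By Lemma 2.3, for large $L$ all of them satisfy
$$\Big|\frac1L\int_0^L\frac{Y_J^2(t)}{\sigma_J^2}\,dt-1\Big|\le n^{-1/2},\qquad\frac1L\int_0^L\frac{Y_J^4(t)}{\sigma_J^4}\,dt\le4$$
with probability at least $1-\epsilon$. Given such a trajectory and $\hat s$, the ratio $\hat\sigma_i^2/\sigma_{J_i}^2$ is an average of $m$ independent non-negative variables. Its mean absolute deviation from $1$ is at most $Cn^{-1/2}$. By the exponential Markov inequality and $e^{-x}\le1-x+x^2/2$, $x\ge0$, it is less than $1/2$ with probability at most $e^{-cn}$.

Since $|\log x|\le2|x-1|$ for $x\ge1/2$, (4.1) and (4.2) give
$$\mathbf E|\hat\alpha-\alpha|\le C\ell^{-1}(n^{-1/2}+\epsilon^{\beta'})+2\epsilon+2e^{-cn}.$$
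For $r_0\le r\le n$ and large $n$ we have $\ell\ge\frac12r_0\log n$. Choosing $r_0$ so that $\epsilon^{\beta'}\le n^{-3/2}$ finishes the proof. $\square$

## 5. Resolution of a design

This section shows that a design cannot distinguish the pole from a bounded peak of sufficiently small width.

Fix an $(n,r)$-design with arbitrary filters. The bounds below do not depend on the seed, so we fix it too. A filter in the span of its predecessors gives no new information. After replacing such filters and padding the last round, we may assume that exactly $n$ linearly independent filters are used. In a $\psi$-design this can be done with atoms.

For data $y\in\mathbb R^n$, let $n_j$ be the size of round $j$ and $y^j$ the data of the first $j$ rounds. For an even integrable $g\ge0$, let $\Sigma_j[g]$ be the matrix $(\int\widehat\phi_i\overline{\widehat\phi_l}\,g)$ of the filters of those rounds. Both $n_j$ and $\Sigma_j[g]$ are determined by $y^{j-1}$.

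For $g>0$, let $p_{g,j}$ be the $N(0,\Sigma_j[g])$ density evaluated at $y^j$, with $p_{g,0}=1$. Under the spectral density $g$, round $j$ has conditional density $p_{g,j}/p_{g,j-1}$, and $y$ has density $p_{g,r}$.

Fix $\alpha\in[\alpha_1,\alpha_2]$. Let $\theta=s^2$ be uniform on $I_0=[S_1^2,S_2^2)$, and let $f=f_{s,\alpha}$ be given by (2.2). For a dyadic subinterval $I$ of $I_0$ with centre $c_I$, put
$$\rho_I(\lambda)=|\lambda^2-c_I|+|I|,\qquad g_I=\rho_I^{-2\alpha},\qquad w_I=|I|\,\rho_I^{-1-2\alpha}\qquad(|\lambda|\le S).$$
For $|\lambda|>S$, put $g_I=e^{-|\lambda|}$ and $w_I=0$.

Let $I_k$ be the dyadic interval of length $2^{-k}|I_0|$ containing $\theta$, and write $g_k=g_{I_k}$. Denote by $P_\alpha$ and $P_\alpha^K$ the laws of $(\theta,y)$ when the spectral density is $f$ and $g_K$, respectively. Finally, define
$$t_j(I)=\operatorname{tr}\big(\Sigma_j[g_I]^{-1}\Sigma_j[w_I]\big),\qquad T_j(k)=\frac{\det\Sigma_j[f]}{\det\Sigma_j[g_k]}-1,$$
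$$q_j(k)=(y^j)^\top\big(\Sigma_j[g_k]^{-1}-\Sigma_j[f]^{-1}\big)y^j.$$
All three quantities are zero for $j=0$. They are related to the likelihood by
$$2\log(p_{f,j}/p_{g_k,j})=q_j(k)-\log(1+T_j(k)).\tag{5.1}$$

**Lemma 5.1.** *For every $y$ the following hold.*

1. *$t_j(I)\le t_{j-1}(I)+n_j$.*
2. *The average of $t_j(I')$ over the dyadic $I'\subset I$ of length $2^{-x}|I|$ is at most $C2^{-\kappa x}t_j(I)$.*
3. *$q_j(k)\ge0$ and $0\le\log(1+T_j(k))\le12\sum_{l\ge k}t_j(I_l)$.*

*Proof.* (1) Orthonormalise the $\widehat\phi_i$ successively in $L_2(g_I)$, obtaining $e_i$. Then $t_j(I)=\sum_i\int|e_i|^2w_I$, where the sum is over the first $j$ rounds. Each term is at most $1$, because $w_I\le g_I$.

(3) If $I'$ is a half of $I$, then $|I|/4\le\rho_I-\rho_{I'}\le3|I|/4$. In particular $\rho_{I'}\ge\rho_I/4$. The mean value theorem gives $0\le g_{I'}-g_I\le12w_I$. Thus $g_k$ increases to $f$, which proves non-negativity. For the upper bound, apply
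$$\log\det(\Sigma+\Sigma')-\log\det\Sigma\le\operatorname{tr}(\Sigma^{-1}\Sigma')$$
to consecutive levels and sum.

(2) Since $g_{I'}\ge g_I$, it suffices to bound the average of $w_{I'}$ pointwise by $C2^{-\kappa x}w_I$. If $|\lambda^2-c_I|>|I|$, then $\rho_{I'}\ge\rho_I/4$, so $w_{I'}\le16\cdot2^{-x}w_I$. For the remaining $|\lambda|\le S$ we have $w_I\ge|I|^{-2\alpha}/4$, while the average is at most
$$2^{-x}(2^{-x}|I|)^{-2\alpha}\cdot2\sum_{i\ge1}i^{-1-2\alpha}\le C2^{-\kappa x}|I|^{-2\alpha}.\qquad\square$$

**Lemma 5.2.** *For $0<\varepsilon\le1$,*
$$d_{TV}(P_\alpha,P_\alpha^K)\le\varepsilon+2P_\alpha\big(\max_jT_j(K)>\varepsilon\big).$$

*Proof.* By (5.1), $p_{f,j}/p_{g_K,j}\ge(1+T_j(K))^{-1/2}$. The event that $j$ is the first round with $T_j(K)>\varepsilon$ is determined by $(\theta,y^{j-1})$. On this event $p_{g_K,j-1}\le2p_{f,j-1}$. Summing over $j$ gives
$$P_\alpha^K\big(\max_jT_j(K)>\varepsilon\big)\le2P_\alpha\big(\max_jT_j(K)>\varepsilon\big).$$
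On the complementary event, $1-dP_\alpha/dP_\alpha^K\le\varepsilon$. The distance equals $\int(1-dP_\alpha/dP_\alpha^K)_+\,dP_\alpha^K$, so the claim follows. $\square$

**Lemma 5.3.** *Under $P_\alpha$,*
$$\mathbf E\big(q_j(k)\mid\theta,y^{j-1}\big)\le(1+T_j(k))\,q_{j-1}(k)+T_j(k).$$

*Proof.* Write $T=T_j(k)$. Let $\Sigma_j[f]=VV^\top$ with $V$ lower triangular, and let $y^j=V\xi$. Split $\xi=(\xi',\xi'')$, where $\xi'$ is determined by the conditioning and $\xi''$ is conditionally standard normal.

The matrix $\Delta=V^\top\Sigma_j[g_k]^{-1}V-\mathrm{Id}$ is non-negative definite, and $\det(\mathrm{Id}+\Delta)=1+T$. Hence $\|\Delta\|\le\operatorname{tr}\Delta\le T$. As $q_j(k)=|\Delta^{1/2}\xi|^2$, its conditional expectation is at most $|\Delta^{1/2}(\xi',0)|^2+T$.

Minimising $(y^j)^\top\Sigma_j[g_k]^{-1}y^j$ over the last block of coordinates gives the same form for $j-1$. Therefore
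$$q_{j-1}(k)=\min_x\big(|\Delta^{1/2}(\xi',x)|^2+|x|^2\big).$$
At the minimiser, the Cauchy–Schwarz inequality yields
$$|\Delta^{1/2}(\xi',0)|\le|\Delta^{1/2}(\xi',x)|+\sqrt T\,|x|\le\sqrt{(1+T)\,q_{j-1}(k)}.\qquad\square$$

**Proposition 5.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every $(n,r)$-design, $1\le r\le n$, satisfies*
$$d_{TV}(P_\alpha,P_\alpha^K)\le\varepsilon\qquad\text{for all}\quad K\ge\frac r\kappa\log_2\frac nr+C_\varepsilon r.$$

*Proof.* **Step 1: the depth reached in each round.** Let $D=\lceil\kappa^{-1}\log_2(2n/r)\rceil\ge1$, and let $\delta\in(0,1)$ be a small constant. Put $k_0=0$ and $k_j=k_{j-1}+D+z_j$, where $z_j$ is the least integer $z\ge0$ such that
$$t_j(I_{k_{j-1}+D+i})\le\delta2^{-\kappa i/2}\quad\text{for all }i\ge z.\tag{5.2}$$
By parts 1 and 2 of Lemma 5.1, the series $\sum_k2^{\kappa k/2}t_j(I_k)$ is integrable in $\theta$ for every $y$. Hence all $z_j$ are almost surely finite. Note that $k_j$ is determined by $(\theta,y^{j-1})$.

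By part 3 of Lemma 5.1, we can fix $\delta$ so that
$$T_j(l)\le(2^{\kappa/8}-1)\,2^{-\kappa(l-k_j)/2},\qquad l\ge k_j.\tag{5.3}$$
Our aim is to show that $|z|=z_1+\dots+z_r$ is $O(r)$ in probability.

**Step 2: the quadratic forms.** Let $W_j=\sum_{l\ge k_j}2^{\kappa(l-k_j)/4}q_j(l)$. Lemma 5.3, (5.3) and $k_j\ge k_{j-1}+1$ give
$$\mathbf E(W_j\mid\theta,y^{j-1})\le2^{\kappa/8}\,2^{-\kappa/4}\,W_{j-1}+C.$$
Since $W_0=0$, it follows that $\mathbf Eq_j(k_j)\le\mathbf EW_j\le C$ for all $j$. Thus the event
$$\mathcal E=\Big\{\sum_{j=1}^rq_j(k_j)\le Cr/\varepsilon\Big\}$$
has $P_\alpha$-probability at least $1-\varepsilon$.

**Step 3: a change of measure.** Fix a deterministic $\bar z\in\{0,1,\dots\}^r$, and let $\bar k_j=jD+\bar z_1+\dots+\bar z_j$. Let $Q$ be the law under which $\theta$ is uniform and round $j$ has conditional density $p_{g,j}/p_{g,j-1}$ with $g=g_{\bar k_j}$. On the event $\{z=\bar z\}$, (5.1) and (5.3) give
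$$2\log\frac{dP_\alpha}{dQ}\le\sum_{j=1}^r\big[q_j(k_j)+\log(1+T_{j-1}(k_j))\big]\le\sum_{j=1}^rq_j(k_j)+r.$$
Consequently,
$$P_\alpha(\mathcal E\cap\{z=\bar z\})\le C_\varepsilon^r\,Q(z=\bar z).\tag{5.4}$$

Under $Q$, the law of $y^j$ depends on $\theta$ only through $I_{\bar k_j}$. Hence $\theta$ is uniform on $I_{\bar k_j}$ given $\mathcal G_j=\sigma(I_{\bar k_j},y^j)$.

Let $\mathcal A_j\in\mathcal G_j$ be the event that $t_j(I_{\bar k_j})\le\delta$ and, if $\bar z_j\ge1$, also
$$t_j(I_{\bar k_j-1})>\delta2^{-\kappa(\bar z_j-1)/2}.$$
By the minimality in (5.2), $\{z=\bar z\}\subset\bigcap_j\mathcal A_j$.

Let $\mathcal A_0$ be the sure event. On $\mathcal A_{j-1}$, part 1 of Lemma 5.1 gives $t_j(I_{\bar k_{j-1}})\le1+n_j$. If $\bar z_j\ge1$, part 2 and Markov's inequality then give
$$Q(\mathcal A_j\mid\mathcal G_{j-1})\le C(1+n_j)2^{-\kappa D}2^{-\kappa\bar z_j/2}\le C\nu_j2^{-\kappa\bar z_j/2},\qquad\nu_j:=1+\frac{rn_j}n.$$
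The final bound is trivially valid if $\bar z_j=0$. The factor $\nu_j$ is $\mathcal G_{j-1}$-measurable, and $\prod_j\nu_j\le e^r$ because $\sum_jn_j=n$. Successive conditioning yields
$$Q(z=\bar z)\le e^r\,\mathbf E_Q\prod_{j=1}^r\frac{\mathbf 1_{\mathcal A_j}}{\nu_j}\le C^r2^{-\kappa|\bar z|/2}.\tag{5.5}$$

**Step 4: conclusion.** Summing (5.4) and (5.5) over $|\bar z|>Z$ gives
$$P_\alpha(|z|>Z)\le\varepsilon+C_\varepsilon^r(1-2^{-\kappa/4})^{-r}\,2^{-\kappa Z/4}.$$
This is at most $2\varepsilon$ when $Z=C_\varepsilon'r$ with $C_\varepsilon'$ large. If $|z|\le Z$, then all $k_j\le rD+Z$. In that case (5.3) gives $\max_jT_j(K)\le\varepsilon$ for
$$K\ge rD+Z+2\kappa^{-1}\log_2(1/\varepsilon).$$
By Lemma 5.2 the distance is at most $5\varepsilon$. Since $\varepsilon$ is arbitrary and $D\le\kappa^{-1}\log_2(n/r)+C$, the proposition follows. $\square$

For slowly oscillating filters, extra rounds do not improve the resolution. The key inequality (5.6) below is an analogue of the pointwise bounds for exponential sums in [5].

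**Proposition 5.2.** *Let $\psi$ be slowly oscillating. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every $\psi$-design with $n$ coefficients, in any number of rounds, satisfies $d_{TV}(P_\alpha,P_\alpha^K)\le\varepsilon$ for $K\ge\kappa^{-1}\log_2n+C_\varepsilon$.*

*Proof.* Let $\phi$ be a combination of $n$ atoms and $u=\phi*\varphi$. The line splits into at most $2\Gamma n$ intervals on which $u$ is monotone and does not change sign. Let $v$ equal $u$ on one of them and vanish elsewhere.

After changing signs and reflecting, we may assume that $v$ vanishes to the left of some point $x$, and is non-negative and non-increasing to its right. With $d=\pi/|\lambda|$,
$$|\widehat v(\lambda)|\le\frac12\int|v(t)-v(t+d)|\,dt=\int_x^{x+d}v(t)\,dt\le\sqrt d\,\|v\|_2.$$
Summing over the intervals and using the Cauchy–Schwarz inequality gives $|\widehat u(\lambda)|^2\le2\Gamma nd\,\|u\|_2^2$.

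Now $\widehat u(\lambda)=\widehat\phi(\lambda)e^{-\lambda^2/2}$ and $g_I(\lambda)\ge ce^{-\lambda^2}$. Plancherel's identity therefore yields
$$|\widehat\phi(\lambda)|^2\le Cn\int|\widehat\phi|^2g_I,\qquad1\le|\lambda|\le S.\tag{5.6}$$

Let $e_1,\dots,e_n$ be the orthonormal system from the proof of Lemma 5.1. Apply (5.6) to its combinations with coefficients $\operatorname{Re}e_i(\lambda)$ and $\operatorname{Im}e_i(\lambda)$. This gives $\sum_i|e_i(\lambda)|^2\le Cn$ for $1\le|\lambda|\le S$. For $|\lambda|<1$ we have $w_I\le|I|g_I/(S_1^2-1)$. Hence, for every $y$,
$$t_j(I)\le Cn\int_{1\le|\lambda|\le S}w_I\,d\lambda+Cn|I|\le Cn|I|^\kappa.$$
By Lemma 5.1, $\log(1+T_j(K))\le Cn2^{-\kappa K}$. Lemma 5.2 completes the proof. $\square$

The last lemma compares two spectral densities with a bounded ratio under an adaptive design.

**Lemma 5.4.** *Let $g$ and $\tilde g$ be positive spectral densities with $|\log(\tilde g/g)|\le\eta$. The corresponding laws of $y$ are at total variation distance at most $\eta\sqrt n$.*

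*Proof.* Put $\mu=\log(\tilde g/g)$ and $g^{(x)}=ge^{x\mu}$ for $0\le x\le1$. Orthonormalise the $\widehat\phi_i$ successively in $L_2(g^{(x)})$, obtaining $e_i$, and let $\xi_i$ be the same linear combinations of the data. Under $g^{(x)}$, the $\xi_i$ are independent standard normal variables, and $e_i$ is determined by $\xi_1,\dots,\xi_{i-1}$. Hence $v_i=\sum_{l\le i}\xi_le_l$ is a martingale with $\mathbf E\|v_n\|^2=n$.

Differentiating the Gaussian density gives
$$\frac\partial{\partial x}\log p_{g^{(x)},r}=\frac12\sum_i\langle e_i,\mu e_i\rangle(\xi_i^2-1)+\sum_i\xi_i\langle e_i,\mu v_{i-1}\rangle.$$
These $2n$ terms are uncorrelated. Moreover,
$$\langle e_i,\mu v_{i-1}\rangle=\mathbf E\big(\langle e_i,\mu v_n\rangle\mid\xi_1,\dots,\xi_{i-1}\big).$$
By the inequalities of Jensen and Bessel, the second moment of the score is at most $n\eta^2/2+\mathbf E\|\mu v_n\|^2\le3n\eta^2/2$. Integrating over $x$ bounds the distance by $\frac12\eta\sqrt{3n/2}$. $\square$

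## 6. Optimal estimation of $(s_0,\alpha)$

The preceding bounds combine into the main theorem.

**Theorem 6.1.** *Let $1\le r\le n$.*

**(a) Arbitrary filters.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, in the family (2.2), all estimators based on an $(n,r)$-design satisfy*
$$\sup_s\mathbf P_{s,\alpha}\Big(|\hat s-s|>\Big(\frac{c_\varepsilon r}n\Big)^{r/(1-2\alpha)}\Big)\ge1-\varepsilon\quad\text{for each }\alpha\in[\alpha_1,\alpha_2],$$
$$\sup_{s,\alpha}\mathbf P_{s,\alpha}\Big(|\hat\alpha-\alpha|\ge\frac c{\sqrt n\,r\log(2n/r)}\Big)\ge\frac14.$$

**(b) Focusing filters.** *If $\psi$ is focusing, then*
$$\Big(\frac{cr}n\Big)^{r/(1-2\alpha_1)}\le R_s(\psi;n,r)\le\Big(\frac{Cr}n\Big)^{r/(1-2\alpha_1)}.$$
*If also $r\ge r_0$ and $n\ge n_0$, then*
$$R_\alpha(\psi;n,r)\asymp\frac1{\sqrt n\,r\log(2n/r)}.$$
*In particular, for large $n$,*
$$e^{-Cn}\le R_s(\psi;n,n)\le e^{-cn},\qquad R_\alpha(\psi;n,n)\asymp n^{-3/2}.$$

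**(c) Slowly oscillating filters.** *If $\psi$ is slowly oscillating, then, uniformly in $r$,*
$$R_s(\psi;n,r)\asymp n^{-1/(1-2\alpha_1)},\qquad R_\alpha(\psi;n,r)\ge\frac c{\sqrt n\log(2n)}.$$

*Proof.* (a) Under $P_\alpha^K$, the variable $\theta=s^2$ is uniform on $I_K$ given $(I_K,y)$. Hence
$$P_\alpha(|\hat s-s|\le x)\le d_{TV}(P_\alpha,P_\alpha^K)+4S_2\,x\,2^K/|I_0|.$$
Take the least $K$ allowed by Proposition 5.1 for $\varepsilon/2$, and take $x=\varepsilon2^{-K}|I_0|/(8S_2)$. This proves the first inequality.

For the second, Proposition 5.1 provides $1\le K\le Cr\log(2n/r)$ with $d_{TV}(P_\alpha,P_\alpha^K)\le1/8$ for all $\alpha\in[\alpha_1,\alpha_2]$. Let $\alpha'=\alpha_1+c/(K\sqrt n)$. On $[-S,S]$ we have $|\log\rho_{I_K}|\le CK$. The logarithms of the densities $g_K$ for $\alpha_1$ and $\alpha'$ therefore differ by at most $Cc/\sqrt n$.

For small $c$, we have $\alpha'\le\alpha_2$, and Lemma 5.4, applied for each $\theta$, gives $d_{TV}(P_{\alpha_1}^K,P_{\alpha'}^K)\le1/4$. Thus $d_{TV}(P_{\alpha_1},P_{\alpha'})\le1/2$. Under one of these two laws, the error of $\hat\alpha$ is at least $(\alpha'-\alpha_1)/2$ with probability at least $1/4$.

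(b) The lower bounds follow from (a), with $\alpha=\alpha_1$ in its first inequality. The upper bounds are Propositions 3.1 and 4.1. For the exponential upper bound, use $R_s(\psi;n,n)\le R_s(\psi;n,r)$ with $r=\lfloor n/(2C)\rfloor$.

(c) For the lower bounds, repeat the proof of (a) with Proposition 5.2 in place of Proposition 5.1. The upper bound is the case $r=1$ of Proposition 3.1. $\square$

**Remark 6.1.** To reach accuracy $\epsilon$ for $s_0$ by sequential choice, the number of coefficients that is necessary and sufficient has order $\log(1/\epsilon)$ for the Shannon wavelet and $\epsilon^{-(1-2\alpha_1)}$ for the Mexican hat. With one round, both need order $\epsilon^{-(1-2\alpha_1)}$. The difference between the two filters therefore cannot be seen with arrays fixed in advance, such as those in [2]–[4].

**Remark 6.2.** The lower bound for $s_0$ holds in a one-parameter family with known $\alpha$, whereas Proposition 3.1 needs no smoothness of $h$. Ignorance of $h$ thus affects only the constant $C$ in $(Cr/n)^{r/(1-2\alpha_1)}$.

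## 7. Directions for future research

Theorem 6.1 does not give the exact rate for $\alpha$ when $r<r_0$ or when the filter is slowly oscillating. Only lower bounds were proved in these cases.

Lemma 2.1 requires a singularity of finite order in $\widehat\psi$. For compactly supported $\widehat\psi\in C^\infty$ the optimal rates remain open. They may depend on how fast $\widehat\psi$ vanishes at the ends of its support.

Our designs use very distant positions and differences of coefficients at very close scales. For applications it would be useful to find the minimax risk when the record length and the numerical precision are limited as well.

Processes with several singularities, and random fields with singularities on spheres, raise the same design question.
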